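# A SQUARE-ROOT LAW FOR PARAMETER-FREE ITERATIVE SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among iterations that multiply by $A$ only, GMRES matches the best tuned method at essentially no extra cost in products. We determine the cost of such a guarantee when the tuned method may choose, in each of its $k$ steps, between $A$ and $A^T$ (then $p=2$) or among $p\ge2$ preconditioners. Cost means the worst-case number of matrix-vector products, for fixed $p$ and arbitrary dimension. Arithmetic is exact and other work is not counted.

Deterministic solvers need order $p^k$ products. A solver with random shadow vectors and transposed products comes within a factor two of the tuned residual with $O(k\sqrt{\log k}\;p^{k/2})$ products, with any prescribed probability below one. This is optimal up to a power of $k$: every randomized solver needs $\Omega(k^{-2}p^{k/2})$ products. For preconditioners, both lower bounds hold even if all matrices are symmetric and positive definite. For general preconditioners whose transposes are unavailable, randomized solvers also need order $p^k$ products.

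**Key words.** linear systems, parameter-free methods, orthogonalization methods, step-dependent preconditioning, randomization, lower bounds.

**AMS subject classification.** 65F10, 65F08, 65Y20, 68W20

## 1. Background.

Consider
$$Ax=b \tag{1}$$
with $A\in\mathbb R^{n\times n}$ non-singular and $b\neq0$. All iterations start from zero. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Further, $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$. A Gaussian vector or matrix has independent standard normal entries.

**1.1. Parameter-dependent and parameter-free methods.** Weiss [21] describes most iterative solvers as orthogonalization methods, which differ mainly in their search directions. The directions may come from powers of $A$, of $A^TA$ or of $A^T$, or from a preconditioner that changes with the step. He distinguishes methods whose parameters must be supplied from parameter-free methods, and he offers the framework as a means of finding new solvers.

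Such a framework raises the question of a best method. Suppose that someone with complete knowledge of (1) could choose $k$ directions of these kinds, mixed in any order, that give a small residual. How many products does a parameter-free method need to do as well?

If only $A$ is used, all choices lie in one Krylov space, and GMRES [16] answers the question. With $p$ operators, all choices lie in a space of dimension about $p^k$, over which one can again minimize. We show that this is optimal for deterministic solvers, and that the optimal cost for randomized solvers is roughly its square root.

**1.2. Earlier work.** Nachtigal, Reddy and Trefethen [13] showed that none of GMRES, CGS and cg on the normal equations dominates the others. Spaces generated by all words in a matrix and its adjoint appear in Elsner and Ikramov [8]. Bridson and Greif [3] combined several preconditioners in cg. The complete multipreconditioned GMRES of Greif, Rees and Szyld [10] minimizes over the whole exponentially growing space. This is the best published way we know to obtain the guarantee above.

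Optimality of Krylov methods was studied by Traub and Woźniakowski [19] and Nemirovsky [15]. Lower bounds for randomized solvers are due to Braverman et al. [2], Dereziński, Epperly and Meyer [5], Shamir [17] and Chen et al. [4]. These randomized bounds concern classes described by spectra or condition numbers. Our lower bounds concern systems that a short tuned iteration solves exactly.

The new solver combines two familiar ideas. One is to estimate residuals by random projections [14], here through a median [11]. The other is to obtain moments of double length from a right and a left sequence, as in the Lanczos process [12] and in meet-in-the-middle searches [7]. A different square-root gain from two-sided products, for learning structured matrices, is given in [1].

## 2. Schemes and solvers.

We treat two cases together.

- **Case I (transpose):** $p=2$, $K_1=A$ and $K_2=A^T$.
- **Case II (preconditioning):** non-singular $P_1,\dots,P_p$ are given, $p\geq2$, and $K_i=AP_i$.

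DEFINITION 1. *A scheme of length $k$ consists of letters $a_1,\dots,a_k\in\{1,\dots,p\}$ and real coefficients $c_{ij},\gamma_j$. It computes*
$$v_0=b,\qquad z_j=\sum_{i<j}c_{ij}v_i,\qquad v_j=K_{a_j}z_j\quad(j=1,\dots,k). \tag{2}$$
*Its result is $\hat x=\sum_{j=0}^k\gamma_jv_j$ in case I and $\hat x=\sum_{j=1}^k\gamma_jP_{a_j}z_j$ in case II. The infimum of $\|A\hat x-b\|/\|b\|$ over all schemes of length $k$ is denoted by $\rho_k$.*

The infimum is taken for the given data. Case I therefore covers every run of GMRES, CGNR, CGNE, GMERR and semi-iterative methods, and of BCG and QMR with shadow vector $b$. Restarted, truncated and nested combinations are covered too. Case II covers flexible methods that draw their preconditioners from $P_1,\dots,P_p$.

DEFINITION 2. *A solver with $t$ products receives $b$ and a tolerance $\varepsilon$. It accesses the matrices through at most $t$ adaptively chosen products with $A$ or $A^T$, and in case II also with $P_i$ or $P_i^T$. All other measurable operations are exact and free.*

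*A solver matches length $k$ if, for all dimensions, all data and all $\varepsilon>\rho_k$, it returns $\hat x$ with*
$$\|A\hat x-b\|\le2\varepsilon\|b\| \tag{3}$$
*with probability at least $2/3$. The least possible $t$ is $W_{\rm ran}(k)$ for randomized solvers and $W_{\rm det}(k)$ for deterministic solvers.*

THEOREM 3. *Fix $p$. There are constants $c,C>0$ such that the following holds for all sufficiently large $k$.*

*(a) In both cases,*
$$c\,k^{-2}p^{k/2}\le W_{\rm ran}(k)\le C\,k\sqrt{\log k}\;p^{k/2}.$$

*(b) In both cases, $p^{k-4}\le W_{\rm det}(k)\le4p^k$.*

*(c) In case II without transposed products, a randomized solver that matches length $k$ needs more than $p^{k-4}/3$ products, and $4p^k$ suffice.*

*In case II, the lower bounds in (a) and (b) hold even if $A,P_1,\dots,P_p$ are symmetric and positive definite. All lower bounds remain valid with any other constant in place of $2$ in (3).*

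| setting | deterministic | randomized |
|---|---|---|
| $A$ and $A^T$ | $2^k$ | $2^{k/2}$ |
| $p$ preconditioners, with transposes | $p^k$ | $p^{k/2}$ |
| $p$ preconditioners, without transposes | $p^k$ | $p^k$ |

TABLE 1. *Products needed to match all schemes of length $k$, up to powers of $k$.*

For a word $w=w_1\dots w_j$, put $K_w=K_{w_1}\cdots K_{w_j}$. The result of any scheme lies in the span of the vectors $K_wb$, $|w|\le k$, in case I. In case II it lies in the span of the vectors $P_iK_wb$, $|w|<k$. These vectors and their images under $A$ cost at most $4p^k$ products. The minimum residual orthogonalization method with these directions proves the upper bounds in (b) and (c).

The upper bound in (a) is proved in section 3, and the lower bounds in sections 4 to 6.

## 3. The shadow method.

For fixed letters, a scheme has a vector $c$ of at most $D=(k+1)(k+2)/2$ coefficients. Expanding (2) gives its residual as
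$$r=\sum_{|w|\le k+1}\pi_w(c)\,K_wb, \tag{4}$$
where the $\pi_w$ are known polynomials of degree at most $k+1$. Thus the residuals depend on few parameters, although their span may be huge.

Let $s$ be odd and let $g_1,\dots,g_s$ be independent Gaussian vectors. Denote the median of the numbers $|g_i^Tr|$ by $\operatorname{med}(r)$.

LEMMA 4. *Fix $p$ and $\delta>0$. For some $s=O(k^2\log k)$, with probability at least $1-\delta$,*
$$\tfrac12\|r\|\le\operatorname{med}(r)\le\|r\| \tag{5}$$
*holds simultaneously for all schemes of length $k$ with rational coefficients.*

*Proof.* We use two standard results.

- If $s\ge D$, then $s$ polynomials of degree at most $q$ in $D$ variables have at most $(8eqs/D)^D$ sign patterns in $\{-,0,+\}^s$; see [20, 9].
- Suppose a countable family of sets cuts at most $S$ subsets out of any $s$ points. For $s$ independent samples, the probability that some relative frequency differs from its expectation by more than $\theta$ is at most $8Se^{-s\theta^2/32}$; see [6, Theorem 12.5].

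Consider the sets $\{g:(g^Tr)^2\le\tau^2\|r\|^2\}$ with $\tau\in\{\frac12,1\}$. For fixed letters and fixed $g$, the defining inequality has degree at most $2k+2$ in $c$. Since $D\geq k+1$, we get $S\le2p^k(16es)^D$. Hence some $s=O(k^2\log k)$ makes all deviations at most $0.1$ with probability at least $1-\delta$.

For $r\ne0$, the set with $\tau=\frac12$ has Gaussian measure below $0.39$, and the set with $\tau=1$ has measure above $0.68$. This gives (5). For $r=0$ there is nothing to prove. □

Let $k_1+k_2=k+1$. The *shadow method* has four steps.

1. Compute $K_ub$ for all words with $|u|\le k_1$.
2. Compute $K_v^Tg_i$ for all words with $|v|\le k_2$ and all $i\le s$.
3. In a fixed enumeration of the rational schemes of length $k$, select the first with $\operatorname{med}(r)\le\varepsilon\|b\|$. Return zero if there is none.
4. Run the selected scheme.

Step 3 needs no products. Every word in (4) splits as $w=vu$ with $|v|\le k_2$ and $|u|\le k_1$, and
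$$g_i^TK_wb=(K_v^Tg_i)^T(K_ub). \tag{6}$$

THEOREM 5. *Fix $p$ and $\delta>0$. For suitable $k_1,k_2$, the shadow method uses $O(k\sqrt{\log k}\;p^{k/2})$ products. If $\varepsilon>\rho_k$, it achieves (3) with probability at least $1-\delta$.*

*Proof.* By continuity, some rational scheme has $\|r\|<\varepsilon\|b\|$. If (5) holds, this scheme passes the test in step 3, and every scheme that passes satisfies (3).

Put $Y=(sp^{k+1})^{1/2}$. Let $k_2$ be the largest non-negative integer with $sp^{k_2}\le Y$, or zero if there is none. Then $p^{k_1}<pY$. Steps 1, 2 and 4 apply an operator $K_i$ or $K_i^T$ at most $2pY$, $2Y$ and $k$ times, respectively. Each application costs at most two products. □

The length need not be known. One can try $k=1,2,\dots$ and check the true residual after each attempt. The attempts up to a given $k$ cost the same order as the last one.

The method also competes with solvers that are not schemes, even if they know the system up to an orthogonal change of basis.

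COROLLARY 6. *In case I, fix $A$, $b$ and $\delta>0$. Suppose some solver with $k$ products reaches a relative residual below $\varepsilon$, with probability at least $1-\delta'$, on $(QAQ^T,b)$ for every orthogonal $Q$ with $Qb=b$. Then the shadow method with $k+1$ additional Gaussian starting vectors achieves (3) with probability at least $1-\delta-\delta'$. It uses $O(k^2\sqrt{\log k}\;2^{k/2})$ products.*

*Proof.* Choose $Q$ uniformly subject to $Qb=b$, and regard the output as query $k+1$. Let $V$ be the span of $b$ and all queries and answers so far. Condition on these vectors and their images under $Q^T$. Then $Q^T$ is a uniformly distributed isometry from $V^\perp$ onto $(Q^TV)^\perp$.

Take the component of the next query that lies in $V^\perp$. Its image under $Q^T$ can therefore be realized as a multiple of the projection of a fresh Gaussian vector onto $(Q^TV)^\perp$. By induction, $Q^T\hat x$ is the result of a scheme for $A$ whose linear combinations may also use $k+1$ independent Gaussian vectors. Such a scheme with relative residual below $\varepsilon$ thus exists with probability at least $1-\delta'$.

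These schemes still have $O(k^2)$ coefficients, so the proof of Lemma 4 applies. Step 1 is now performed for $k+2$ starting vectors. □

In case I the exponential cost requires non-normality. For normal $A$, the square of the norm of (4) is determined by the numbers $(A^ib)^TA^jb$ with $i+j\le2k+2$. Then $3k+2$ products suffice deterministically.

## 4. Hidden blocks.

For the lower bounds we store the inverse of a difficult matrix $B$ in one block of a larger matrix $G$. A tuned scheme knows where the block is. This section shows that a solver cannot find it.

The difficulty is that one product can involve all blocks and returns exact real numbers. We surround the block by noise of widely differing random magnitudes, so that a product reveals information about few blocks only.

The *transcript* of an algorithm consists of its random choices, queries and answers. We write TV for total variation distance.

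LEMMA 7. *Let $m,N,t\ge1$ and $\delta>0$. Consider matrices made of $m\times m$ blocks, with either*

*(i) $N\times N$ blocks and queries $Gz$ and $G^Ty$, or*

*(ii) $1\times N$ blocks and queries $Gz$ only.*

*There is a random matrix $G$ of this form with the following property. For $\|H\|_F\le1$, let $G^H$ be obtained by replacing one block, chosen uniformly and independently, by $H$. For every algorithm with $t$ queries, the transcripts for $G$ and $G^H$ have distance*
$$\mathrm{TV}\le t/N+\delta.$$

*Proof.* By conditioning, we may assume that the algorithm is deterministic. Let $\mathcal W$ be the set of block positions. Put
$$G_w=\sigma_w\Gamma_w,\qquad\sigma_w=\Lambda^{2\lambda_w}\qquad(w\in\mathcal W).$$
Here the $\Gamma_w$ are Gaussian, the $\lambda_w$ are uniform on $\{1,\dots,R\}$, and all are independent. The numbers $R$ and $\Lambda>1$ are chosen at the end.

Let $\mathcal Z_j$ be spanned by the matrices $az^T$ and $ya^T$, where $a$ is arbitrary and $z$ and $y$ run through the right and left queries among the first $j$. The first $j$ answers are equivalent to the values $\langle Z,G\rangle$, $Z\in\mathcal Z_j$. Define
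$$|Z|_w^2=\sum_{w'\ne w}\sigma_{w'}^2\|Z_{w'}\|_F^2 .$$
Let $\nu_{w,j}$ be the least $\nu\geq0$ with $\|Z_w\|_F\le\nu|Z|_w$ on $\mathcal Z_j$, or $\infty$ if there is none. It depends only on the first $j-1$ answers and the scales $\sigma_{w'}$ with $w'\neq w$.

Call $w$ *exposed* if $\sigma_w\nu_{w,j}>\Lambda^{-1}$ for some $j\le t$. The *cut transcript* for $w$ ends just before the answer to the first such query. If $w$ is not exposed, it is the whole transcript.

*Step 1: a block has little influence before it is exposed.* Fix $w$ and all scales. Let $\mu_X$ be the law of the cut transcript when block $w$ is a fixed matrix $X$.

Before the cut, $|\cdot|_w$ is a Euclidean norm on $\mathcal Z_j$. Build an orthonormal basis $Z^1,Z^2,\dots$ for this norm, query by query. The observations $\langle Z^i,G\rangle$ measure the Gaussian vector $(\Gamma_{w'})_{w'\ne w}$ in adaptively chosen orthonormal directions. Given the past, each observation is therefore normal with variance one and mean $\langle Z^i_w,X\rangle$.

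The sum of the squared means is the squared norm of the functional $Z\mapsto\langle Z_w,X\rangle$ on the last space before the cut. It is at most $\|X\|_F^2/(\sigma_w\Lambda)^2$. The chain rule for relative entropy and Pinsker's inequality give
$$\mathrm{TV}(\mu_X,\mu_0)\le\frac{\|X\|_F}{2\sigma_w\Lambda}. \tag{7}$$

For $X=H$, the right side is at most $1/(2\Lambda)$. For $X=\sigma_w\Gamma_w$, its mean is at most $m/(2\Lambda)$. The same bounds hold for the joint laws of the scales and the cut transcript. Consequently, putting $H$ at position $w$ changes the law of the full transcript by at most
$$\Pr(w\text{ is exposed})+m/\Lambda, \tag{8}$$
where the probability refers to the run on $G$.

*Step 2: exposure is rarely marginal.* Suppose $w$ is first exposed at query $j$. Call $w$ *marginal* if $\sigma_w\nu_{w,j}\le\Lambda$, and *dominant* otherwise. Which alternative holds is determined by the scales and the cut transcript.

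If block $w$ is replaced by zero, the numbers $\nu_{w,j}$ of the full run are independent of $\lambda_w$. For each $j$, at most one value of $\lambda_w$ puts $\sigma_w\nu_{w,j}$ into $(\Lambda^{-1},\Lambda]$. Hence, by (7), the run on $G$ satisfies
$$\Pr(w\text{ is marginal})\le t/R+m/(2\Lambda). \tag{9}$$

*Step 3: few blocks are dominant.* Fix a run. For every dominant $w$ there is $Z^{(w)}\in\mathcal Z_t$ with
$$\sigma_w\|Z^{(w)}_w\|_F=1,\qquad|Z^{(w)}|_w<\Lambda^{-1}.$$

There is $c_0>0$, depending only on $m$ and $N$, with the following property. For any blocks $Y_{vu}$ of Frobenius norm one, there are unit vectors $\alpha_v,\beta_u\in\mathbb R^m$ such that $|\alpha_v^TY_{vu}\beta_u|\ge c_0$ for all $(v,u)\in\mathcal W$. Indeed, the product of these bilinear forms is a non-zero polynomial. Thus $\max_{\alpha,\beta}\min_{v,u}|\alpha_v^TY_{vu}\beta_u|$ is positive, and it is continuous in $Y$ on a compact set.

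Apply this with $Y_w=\sigma_wZ_w^{(w)}$ at the dominant positions and arbitrary unit blocks elsewhere. Compress each $Z$ to the scalar array $\bar Z_{vu}=\alpha_v^TZ_{vu}\beta_u$. A matrix $az^T$ is compressed to $\bar a\bar z^T$, where $\bar a_v=\alpha_v^Ta_v$ and $\bar z_u=\beta_u^Tz_u$, and likewise for $ya^T$. In both (i) and (ii), each query therefore adds at most $|\mathcal W|/N$ dimensions to the compressed space.

Consider the square matrix $\big(\sigma_{w'}\bar Z^{(w)}_{w'}\big)$ indexed by dominant $w,w'$. Its diagonal entries have modulus at least $c_0$. By the Cauchy–Schwarz inequality, its absolute off-diagonal row sums are less than $N/\Lambda$. For $\Lambda\ge N/c_0$ it is non-singular, so the $\bar Z^{(w)}$ are linearly independent. Hence at most $t|\mathcal W|/N$ positions are dominant.

Averaging (8) over $w$ and using (9), we obtain
$$\mathrm{TV}\le\frac tN+\frac tR+\frac{3m}{2\Lambda}.$$
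Now take $R$ and $\Lambda$ large. □

We also need difficult matrices $B$. The following weak bound suffices. Its proof uses the conditioning argument for Gaussian matrices from [18].

LEMMA 8. *For every $t$ there are $m$, $\varepsilon_0>0$ and a unit vector $b_o\in\mathbb R^m$ with the following property. No solver with $t$ products achieves $\|B\hat x-b_o\|\le\varepsilon_0$ with probability at least $1/5$ for every symmetric $B$ with spectrum in $[\frac18,\frac14]$.*

*Proof.* Let $m=2t+3$ and let $b_o$ be any unit vector. Put $\Omega=(\Gamma+\Gamma^T)/\sqrt2$ with $\Gamma$ Gaussian. Choose $\tau>0$ so small that $B=\frac3{16}I+\tau\Omega$ has the required spectrum with probability at least $0.9$.

Treat the output as an additional query. We may assume that the queries $z_1,\dots,z_{t+1}$ are orthonormal and that their span contains $\hat x$. Put $V_j=\operatorname{span}(Bz_1,\dots,Bz_j)$ and $\Delta_j=\operatorname{dist}(b_o,V_j)$. Computing the area spanned by $b_o$ and $Bz_j$ modulo $V_{j-1}$ in two ways gives
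$$\Delta_j\operatorname{dist}(Bz_j,V_{j-1})=\Delta_{j-1}\operatorname{dist}(Bz_j,V_{j-1}+\mathbb Rb_o).$$

Before answer $j$, choose a unit vector $y_j$ orthogonal to $b_o$, $V_{j-1}$ and $z_1,\dots,z_j$. By orthogonal invariance, $\xi_j=y_j^T\Omega z_j$ is standard normal given the past. If $\|B\|\le1$, the identity yields $\Delta_j\ge\tau|\xi_j|\Delta_{j-1}$.

With probability at least $0.9$, all $|\xi_j|$ exceed $1/(10t+10)$. Take $\varepsilon_0=(\tau/(10t+10))^{t+1}$. The probability that $B$ has the required spectrum and the solver succeeds is then at most $0.1$. A solver as in the statement would make it at least $0.18$. □

Against a deterministic algorithm, a single row of blocks hides the solution even if transposed queries are allowed. We combine the classical resisting oracle [15] with elimination.

LEMMA 9. *Let $t<N$ and $m=2t+3$, and let $b_o\in\mathbb R^m$ be a unit vector. Suppose that a deterministic algorithm submits $z_j\in\mathbb R^m$ and $c_j\in\mathbb R^N$ in rounds $j=1,\dots,t$, receives $Bz_j$, $G^Tz_j$ and $Gc_j$, and finally returns $z_{t+1}$. Then there are a symmetric positive definite $B$, a matrix $G\in\mathbb R^{m\times N}$ and a column $G_u$ of $G$ such that*
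$$G^Tb_o=0,\qquad B^{-1}b_o=b_o+G_u,\qquad\|z_{t+1}-B^{-1}b_o\|\ge1 .$$
*The spectrum of $B$ depends only on $t$, and $\|G\|\le(t+1)2^tN$.*

*Proof.* Put $f_0=b_o$ and $c_{t+1}=0$. In round $j\le t+1$, choose a unit vector $f_j$ orthogonal to $f_0,\dots,f_{j-1}$ and $z_1,\dots,z_j$.

Reduce $c_j$ by the earlier reduced vectors so that it vanishes at all earlier pivots. If the result is non-zero, take the position of an entry of largest modulus as a new pivot. Back substitution gives a vector $a_j\perp c_1,\dots,c_j$ that equals one away from the current pivots. Each substitution at most doubles its $1$-norm, so $\|a_j\|\le2^tN$.

Let $J$ be tridiagonal of order $t+2$, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. It is positive definite and maps the vector of ones to the first unit vector. With $F=(f_0,\dots,f_{t+1})$, set
$$B=I+F(J-I)F^T,\qquad G=\sum_{j=1}^{t+1}f_ja_j^T .$$
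For $i\ge j$ we have $f_i\perp z_j$ and $a_i\perp c_j$. Hence the answers in round $j$ involve only vectors already chosen, and the construction is consistent.

There are at most $t<N$ pivots. For any other index $u$, we have $b_o+G_u=f_0+\dots+f_{t+1}=B^{-1}b_o$. Finally, $z_{t+1}\perp f_{t+1}$ gives the error bound. □

## 5. Methods with the transpose.

**5.1. Trees and short recurrences.** A *tree* is a finite set of words over $\{1,\dots,p\}$ that is closed under taking prefixes. Its root is the empty word $\emptyset$. The depth of $u$ is its length, and its parent is $u^-$.

We add a separate node $o$ and assign a block of coordinates to each node. Let $E_u$ be the corresponding block column of the identity, and put
$$L_i=\sum_{ui\text{ in the tree}}E_{ui}E_u^T .$$
Then $\|L_i\|\le1$. Moreover, $L_i^TE_u$ equals $E_{u^-}$ if $u$ ends in $i$, and is zero otherwise. Two procedures will be used repeatedly.

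*Descent.* Suppose $E_uy$ and $E_{u^-}y$ are known, and an available operator acts on $E_u$ as $L_i+L_j^T$. One product and at most one subtraction give $E_{ui}y$. Thus a three-term recurrence moves $y$ down one level per product.

*Ascent.* Let $z$ be supported at depth $e$, and let $v=v_1\dots v_e$ be a node. For $j=e,\dots,1$, apply an operator that acts on the non-root nodes as $L_{v_j}^T$ plus terms that stay in the tree and do not decrease the depth. The result has the block $E_v^Tz$ at the root and zero at $o$. Indeed, only the term $L_{v_1}^T\cdots L_{v_e}^Tz$ reaches the root in $e$ steps.

For $d\ge2$, put $h=\lceil\log_pd\rceil+1$. Let $\mathcal U$ be the set of words of length $d$ that begin with $1$ and contain no run of more than $h$ equal letters. The last condition excludes a fraction at most $dp^{-h}\le\frac12$, so
$$|\mathcal U|\ge\tfrac12p^{d-1}. \tag{10}$$

**5.2. Randomized solvers.** Let $p=2$ and $N=|\mathcal U|$. Take the tree of all prefixes of the words $u1$ and $u2$, $u\in\mathcal U$, with $m$ coordinates per node.

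Let $B$ be symmetric of order $m$, with $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$. For $G$ with $N\times N$ blocks and $\eta>0$, define $C=4I-B$ and
$$M=E_oCE_o^T+E_oE_\emptyset^T+L_1+L_2^T+\eta\sum_{v,u\in\mathcal U}E_{v1}G_{vu}E_{u2}^T,\qquad A=4I-M. \tag{11}$$
Put
$$\ell=2h+3,\qquad\beta=\frac1{\kappa\sqrt m},\qquad H=\beta\,C^{1-\ell}B^{-1}.$$
Then $\|H\|_F\le1$.

LEMMA 10. *The matrix (11) is non-singular and has the following properties.*

*(a) If some block $G_{vu}$ equals $H$, then one scheme of length $2d+4h+11$ yields $A^{-1}b$ for all $b$.*

*(b) If $\eta\|G\|\le1$, then $\operatorname{cond}(A)\le16\kappa$, and for all $\hat x$ and $b_o$,*
$$\|BE_o^T\hat x-b_o\|\le\sqrt2\,\|A\hat x-E_ob_o\|. \tag{12}$$

*Proof.* Draw an edge from one node to another if $M$ maps the first block into the second. The root and the leaves $u2$ have no incoming edges. The leaves $v1$ have no outgoing edges. Hence an edge from $G$ lies on no longer path.

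Every other path within the tree ascends along letters $2$ and then descends along letters $1$. Its length is at most $2h+2<\ell$. The tree part of $M$ is therefore nilpotent, and
$$M^\ell=E_oC^{\ell-1}(CE_o^T+E_\emptyset^T). \tag{13}$$
Also $AE_o=E_oB$. Thus $A$ is block triangular and non-singular.

(a) A product with $M$ or $M^T$ costs one step of a scheme. After $\ell$ steps we have $M^\ell b=E_oy$ for some $y$, and
$$A^{-1}b=\sum_{j<\ell}4^{-j-1}M^jb+4^{-\ell}E_oB^{-1}y .$$
It remains to obtain $E_oB^{-1}y$.

- Two steps give $(M^T-M)E_oy=E_\emptyset y$.
- A descent of $d+1$ steps gives $E_{u2}y$. Its first step is $E_1y=ME_\emptyset y-E_oy$.
- One step gives $ME_{u2}y-E_uy=\eta\sum_{v'}E_{v'1}G_{v'u}y$.
- An ascent of $d+1$ steps along $v1$ puts $\eta Hy$ at the root and zero at $o$. It uses $M^T$ for the letter $1$ and $M$ for the letter $2$.
- By (13), $\ell$ further steps give $\eta E_oC^{\ell-1}Hy=\eta\beta E_oB^{-1}y$.

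The total is $2d+2\ell+5=2d+4h+11$. No coefficient depends on $b$.

(b) In block form,
$$A=\begin{pmatrix}B&-E\\0&A'\end{pmatrix},\qquad\|E\|=1,\qquad\|4I-A'\|\le3 .$$
Hence $\|A'^{-1}\|\le1$, $\|A\|\le8$ and $\|A^{-1}\|\le2\kappa$. If $A\hat x-E_ob_o$ has the parts $r_o$ and $r'$, then $BE_o^T\hat x-b_o=r_o+EA'^{-1}r'$. This gives (12). □

The next theorem shows that knowing such a scheme exists does not help a solver with few products.

THEOREM 11. *Let $t\le N/3$ and $\kappa\ge1$. Suppose that a solver with $t$ products reaches relative residual $\varepsilon$, with probability at least $2/3$, whenever $\operatorname{cond}(A)\le16\kappa$ and $A^{-1}$ is given by one scheme of length $2d+4h+11$.*

*Then, for every $m$, some solver with $t$ products reaches relative residual $\sqrt2\varepsilon$, with probability at least $1/5$, for all symmetric $B$ of order $m$ with $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$.*

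*Proof.* Take $G$ from Lemma 7(i) with $\delta=1/30$. Choose $\eta$ such that $\eta(\|G\|_F+1)\le1$ with probability at least $29/30$.

The new solver draws $G$, runs the given solver on (11) with $b=E_ob_o$, and returns $E_o^T\hat x$. Each product with $A$ or $A^T$ requires one product with $B$ and one query to $G$.

Fix $B$ and $b_o$. If $G$ were replaced by $G^H$, Lemma 10 would give success with probability at least $\frac23-\frac1{30}$. Success is determined by the transcript. By Lemma 7, the actual probability of success is at least
$$\tfrac23-\tfrac1{30}-\tfrac13-\tfrac1{30}>\tfrac15 .\qquad\square$$

*Proof of the lower bound in Theorem 3(a), case I.* Choose the largest $d$ with $2d+4h+11\le k$. Then $d\ge k/2-2\log_2k-O(1)$, and (10) gives $N\ge c\,k^{-2}2^{k/2}$.

The systems in Theorem 11 have $\rho_k=0$, so a solver that matches length $k$ reaches any prescribed positive tolerance on them. If it used at most $N/3$ products, Theorem 11 with $\kappa=8$ would contradict Lemma 8. □

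Lemma 8 uses a very small tolerance. With a stronger bound for $B$, the same reduction applies to halving the residual.

COROLLARY 12. *For large $\kappa$ there is a length $k=2\log_2\kappa+O(\log\log\kappa)$ with the following property. On the matrices with $\operatorname{cond}(A)\le16\kappa$ whose exact inverse is one scheme of length $k$, every solver needs $\Omega(\kappa)$ products to reach relative residual $1/2$ with probability $2/3$.*

*Proof.* We use [5, Theorem 2.8], with both of its free parameters equal to $1/2$. For fixed $\kappa'\geq2$ and sufficiently large $m$, it states the following. No randomized solver with fewer than $\frac18\kappa'\ln m$ products reaches relative residual $1/m$, with probability $5/6$, for all symmetric systems of order $m$ and condition number at most $\kappa'$.

Take $d=\lceil\log_2\kappa\rceil+4$, so that $N\ge4\kappa$. Suppose that $t\le\kappa$ products suffice, and let $B$ be symmetric with $\operatorname{cond}(B)\le\kappa/2$.

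For Gaussian $g$ and suitable $j=O(\log m)$, the number $(\|B^jg\|/\|g\|)^{1/j}$ lies in $[\|B\|/2,\|B\|]$ with probability at least $0.95$. After division by twice this number, $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$.

Theorem 11 now reduces any residual by the factor $1/\sqrt2$ with probability at least $1/5$. Apply it repeatedly, check each correction with one product, and keep only successful corrections. After $O(\log m)$ attempts, the relative residual is at most $1/m$ with probability at least $0.95$. The total cost is $O((t+1)\log m)$, so the cited theorem gives $t=\Omega(\kappa)$. □

Since CGNR halves the residual in $O(\kappa)$ products, it has optimal order on this class, although a tuned method solves each member exactly in logarithmically many steps.

**5.3. Deterministic solvers.** Let $d=k-3$. Take the tree of all prefixes of the words of length $d$ that begin with $1$. It has $N=p^{k-4}$ leaves. Give each tree node one coordinate, and give $m$ coordinates to $o$. With the notation of Lemma 9, put
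$$\eta=\frac1{(t+1)2^tN},\qquad X=E_o\Big(b_oE_\emptyset^T+\eta\sum_{u\text{ leaf}}G_uE_u^T\Big),\qquad b=E_ob_o. \tag{14}$$
Then $\|X\|\le2$ and $X^Tb=E_\emptyset$.

*Proof of the lower bound in Theorem 3(b), case I.* Let $t<N$, and set
$$M=E_o(4I-B)E_o^T+L_1+L_2^T+X,\qquad A=4I-M .$$
Each product with $A$ or $A^T$ can be answered by one round of Lemma 9. The solution of (1) is $E_o(b_o+G_u)$, and the solver's error is at least one.

The block triangular form gives $\|A^{-1}\|\le2\|B^{-1}\|$, which depends only on $t$. Hence (3) fails for a sufficiently small $\varepsilon$, fixed in advance.

On the other hand, two steps give $(M^T-M)b=E_\emptyset$. A descent of $d$ steps, beginning with $E_1=ME_\emptyset-b$, gives $E_u$. One more product with $M$ gives $\eta E_oG_u$, after subtracting the parent if necessary. Thus $\rho_k=0$, and the solver does not match length $k$. □

## 6. Preconditioning.

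We now prove the lower bounds in case II. Throughout this section, $A$ equals $B$ on the node $o$ and the identity on the tree. In particular,
$$\|BE_o^T\hat x-b_o\|\le\|A\hat x-E_ob_o\|. \tag{15}$$
A scheme can solve (1) exactly as soon as $b\in\operatorname{span}(v_1,\dots,v_k)$.

**6.1. Randomized solvers.**

*Proof of the lower bound in Theorem 3(a), case II.* Start with the tree of prefixes of $\mathcal U$. For every node $u$ that does not end in $1$, add the missing nodes among $u1,u11,\dots,u1^h$. Every node receives $m$ coordinates. Then $L_1+L_1^T$ is a direct sum of copies of the adjacency matrix of a path with $h+1$ nodes.

Choose disjoint sets $\mathcal U_1,\mathcal U_2\subset\mathcal U$ of size $N=\lfloor|\mathcal U|/2\rfloor$, and put
$$X=E_oE_\emptyset^T+\eta\sum_{v\in\mathcal U_2,\;u\in\mathcal U_1}E_vG_{vu}E_u^T .$$
Define
$$P_i=I+\tfrac18(L_i+L_i^T)\quad(i\ne2),\qquad P_2=I+\tfrac18(L_2+L_2^T+X+X^T). \tag{16}$$
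If $\eta\|G\|\le1$, all $P_i$ are symmetric with spectrum in $[\frac12,\frac32]$. Let $B$ be symmetric with spectrum in $[\frac18,\frac14]$.

There is a polynomial $\chi$ of degree $h+1$, with $\chi(0)=1$ and zeros in $[\frac34,\frac54]$, that annihilates $P_1$ on the tree. Therefore
$$\chi(K_1)=E_o\chi(B)E_o^T .$$
Put $H=\beta\,(B\chi(B))^{-1}$, where $\beta>0$ is so small that $\|H\|_F\le1$ for all such $B$. If $G_{vu}=H$, the following scheme solves (1).

- In $h+1$ steps compute $\chi(K_1)b=E_oy$. The vector $b-E_oy$ lies in the span of the $v_j$ with $j\ge1$.
- Two steps give $8(K_2-K_1)E_oy=E_\emptyset y$.
- Using the operators $8(K_i-I)$, descend to $E_uy$ in $d$ steps.
- One step with $8(K_2-I)$ gives $\eta\sum_{v'}E_{v'}G_{v'u}y$, after subtracting the parent if necessary.
- An ascent of $d$ steps along $v$ puts $\eta Hy$ at the root and zero at $o$.
- Applying $K_2$ and then $\chi(K_1)$ gives $\frac\eta8E_o\chi(B)BHy=\frac{\eta\beta}8E_oy$ in $h+2$ steps.

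From the second item on, all resulting vectors lie in the span of the $v_j$ with $j\geq1$. Hence $E_oy$, and with it $b$, lies in that span. The length is $2d+2h+6$. The largest $d$ for which this is at most $k$ gives $N\ge c\,k^{-1}p^{k/2}$.

Each product of a solver requires at most one product with $B$ and two queries to $G$. Suppose that a solver matching length $k$ had $2t\le N/3$. Draw $G$ from Lemma 7(i) for $2t$ queries and choose $\eta$ as in Theorem 11. The argument of that theorem, with (15) in place of (12), gives a solver for $B$ that reaches any prescribed tolerance with probability above $1/5$. This contradicts Lemma 8. □

**6.2. Deterministic solvers.**

*Proof of the lower bound in Theorem 3(b), case II.* Use the tree of section 5.3, with $X$ and $b$ from (14), and define the $P_i$ by (16). Here $\|X+X^T\|=\|X\|\le2$, so all matrices are symmetric and positive definite.

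Two steps give $K_1b=E_oBb_o$ and $8(K_2-K_1)b=E_\emptyset$. Descend to the leaf $u$ of Lemma 9 in $d$ steps. One more step with $8(K_2-I)$ gives $\eta E_oBG_u$, after subtracting the parent if necessary. Since $b=E_oB(b_o+G_u)$, we have $\rho_k=0$.

Each product can be answered by one round of Lemma 9. A deterministic solver with $t<p^{k-4}$ therefore leaves an error of at least one. As $\|A^{-1}\|$ depends only on $t$, it violates (3) for a small tolerance fixed in advance. □

**6.3. Preconditioners without transposes.**

*Proof of the lower bound in Theorem 3(c).* Use the tree of section 5.3, now with $m$ coordinates at every node. Let $B$ and $b_o$ be as in Lemma 8, and let $G$ have one block $G_u$ for each of the $N=p^{k-4}$ leaves. Put $b=E_ob_o$ and
$$P_1=I+L_1+\sum_uE_oG_uE_u^T,\qquad P_2=I+L_2+E_\emptyset E_o^T,\qquad P_i=I+L_i\quad(i\geq3).$$
Each $P_i-I$ is nilpotent, so each $P_i$ is non-singular.

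Suppose that $G_u=H=\beta B^{-1}$ with $\beta=1/(8\sqrt m)$. Two steps give $(K_2-K_1)b=E_\emptyset b_o$. The operators $K_i-I$ carry this vector to $E_ub_o$ in $d$ steps. Finally, $(K_1-I)E_ub_o=\beta b$. Thus $\rho_k=0$.

Without transposes, each product requires at most one query $Gz$ and one product with $B$. If $t\le N/3$, Lemma 7(ii) with $\delta=1/30$ and (15) turn a solver that matches length $k$ into a solver for $B$. It reaches any prescribed tolerance with probability at least $\frac23-\frac13-\frac1{30}>\frac15$, contrary to Lemma 8. □

Every lower bound used only systems with $\rho_k=0$, so the constant $2$ in (3) played no role. This completes the proof of Theorem 3.

## 7. Conclusion.

When search directions may be generated by $p$ operators, matching the best tuned method of length $k$ costs order $p^k$ products for a deterministic solver. Random shadow vectors and transposed products reduce this to $p^{k/2}$, up to a power of $k$, and no solver has a smaller exponent. For general preconditioners, both randomization and transposes are necessary for the saving.

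These results count products in exact arithmetic. The selection step of the shadow method is a non-convex problem whose size is independent of $n$, and we give no efficient procedure for it. The hard systems are specially constructed and have entries of widely differing magnitude. We have not determined the exact power of $k$ in Theorem 3(a), or the corresponding exponent in limited precision.

## REFERENCES

[1] N. Amsel et al. Query efficient structured matrix learning. arXiv:2507.19290, 2025.

[2] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *Proc. COLT*, 2020.

[3] R. Bridson and C. Greif. A multipreconditioned conjugate gradient algorithm. *SIAM J. Matrix Anal. Appl.*, 27:1056–1068, 2006.

[4] C. Chen, E.N.W. Epperly, M.W. Mahoney, R.A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

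[5] M. Dereziński, E.N. Epperly, and R.A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, version of July 2026.

[6] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, New York, 1996.

[7] W. Diffie and M.E. Hellman. Exhaustive cryptanalysis of the NBS data encryption standard. *Computer*, 10(6):74–84, 1977.

[8] L. Elsner and Kh.D. Ikramov. On a condensed form for normal matrices under finite sequences of elementary unitary similarities. *Linear Algebra Appl.*, 254:79–98, 1997.

[9] P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[10] C. Greif, T. Rees, and D.B. Szyld. GMRES with multiple preconditioners. *SeMA J.*, 74:213–231, 2017.

[11] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 53:307–323, 2006.

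[12] C. Lanczos. Solution of systems of linear equations by minimized iterations. *J. Res. Nat. Bur. Standards*, 49:33–53, 1952.

[13] N.M. Nachtigal, S.C. Reddy, and L.N. Trefethen. How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.*, 13:778–795, 1992.

[14] Y. Nakatsukasa and J.A. Tropp. Fast and accurate randomized algorithms for linear systems and eigenvalue problems. *SIAM J. Matrix Anal. Appl.*, 45:1183–1214, 2024.

[15] A.S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 8:153–175, 1992.

[16] Y. Saad and M.H. Schultz. GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.*, 7:856–869, 1986.

[17] O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.

[18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC*, 2018.

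[19] J.F. Traub and H. Woźniakowski. On the optimal solution of large linear systems. *J. ACM*, 31:545–559, 1984.

[20] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[21] R. Weiss. Orthogonalization methods. Interner Bericht 52/94, Rechenzentrum der Universität Karlsruhe, 1994.
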